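# A Sharp Ceiling on Image Deconvolution by Cascades of 3×3 Kernels with a Phase Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative optimization builds a restoration kernel as a convolution of small factors. We determine how well it can do with real 3×3 factors whose phase stays in $(-\theta,\theta)$ for a fixed $\theta<\pi$. For such cascades, of any length, we characterize the blurs that can be removed with arbitrarily high signal-to-interference ratio (SIR). No finite blur with two or more taps is among them. In the limit of a weak 3×3 blur, the best cascade improves on the best single factor by between 6.02 and 13.01 dB, and both values are attained. The phase margin is necessary: at $\theta=\pi$, every separable blur with a continuous positive frequency response can be removed. For any fixed factor size and any finite blur with two or more taps, the SIR in decibels grows at most linearly with the total squared size of the steps. On such blurs, the diagonal fast relative Newton method with backtracking has a ceiling even with unlimited noiseless data from a centered i.i.d. source of finite variance.

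## 1 Introduction

In *blind deconvolution* (BD), one observes an image $X=W*S$ and seeks a restoration kernel $H$ for which $W*H$ is close to a scaled and shifted impulse. Bronstein, Bronstein, Zibulevsky and Zeevi [2] compute $H$ by *relative optimization*. Each iteration finds a small kernel, 3×3 in their experiments on natural images, and convolves it with the current estimate.

Since the support grows without bound, one may hope that the accuracy does too. The authors note that almost all bivariate polynomials are irreducible, but argue empirically that practical kernels are well approximated by products [2, §3.1]. In a simulation with a 3×3 blur, they measure a gain of 2–5 dB over a single kernel of the factor size [2, §3.4]. We ask how large this gain can be under any choice of the factors, even a choice made with knowledge of $W$.

### 1.1 Problem formulation

All kernels are real. We identify a kernel with its frequency response $V(z)=\sum_n V_nz^n$, where $z=(e^{i\xi},e^{i\eta})\in\mathbb T^2$. Convolution becomes multiplication and the unit impulse becomes $1$. The norms $\|\cdot\|_p$ refer to normalized measure on $\mathbb T^2$. A finite (FIR) kernel is a Laurent polynomial, defined on $\mathbb C_*^2=(\mathbb C\setminus\{0\})^2$.

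Let $\mathcal P_r$ be the space of kernels supported on $[-r,r]^2$, and let $\Pi$ be the projection that deletes the central 3×3 taps. Restoration quality is measured by

$$\operatorname{err}(G)=\inf_{c\in\mathbb R,\ \Delta\in\mathbb Z^2}\|cz^\Delta G-1\|_2,\qquad \mathrm{SIR}(G)=\operatorname{err}(G)^{-2}.\tag{1}$$

This is criterion (4) of [2] with the most favourable scale and shift.

A *cascade* is a product $F=V_1\cdots V_K$ of nonzero kernels, taken together with its factorization. Its *energy* is

$$\mathcal E(F)=\sum_j d(V_j)^2,\qquad d(V)^2=1-\frac{V_0^2}{\|V\|_2^2}\le\|V-1\|_2^2,\tag{2}$$

where $V_0$ is the central tap. For $0<\theta\le\pi$, put

$$\mathcal A_\theta=\{V\in\mathcal P_1:\ V(z)\ne0\text{ and }|\arg V(z)|<\theta\text{ on }\mathbb T^2\}.$$

A *$\theta$-cascade* has all its factors in $\mathcal A_\theta$. We write $\mathrm{SIR}^*_\theta(W)$ for the supremum of $\mathrm{SIR}(WF)$ over $\theta$-cascades, and $\mathrm{SIR}^1_\theta(W)$ for the supremum over single factors in $\mathcal A_\theta$.

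The class $\mathcal A_\pi$ consists of the $V$ for which every kernel on the segment from $1$ to $V$ has a stable inverse. It models the stability safeguard in the line search of [2, §3.2]. A positive *phase margin* $\pi-\theta$ is an additional assumption, though a mild one. Already $\mathcal A_{\pi/2}$ contains every 3×3 step with $\|V-1\|_\infty<1$ and, up to sign, every stably invertible zero-phase 3×3 kernel.

### 1.2 Previous work

Sequential convolution with small kernels is a classical filtering technique [1]. Kohn, Merkh, Montúfar and Trager [4] showed that two-dimensional cascades of a fixed length, with at least two nontrivial factors, form a lower-dimensional set. They also described real-root obstructions in one dimension. A dimension count at fixed length does not bound the accuracy of arbitrarily long cascades.

The closest results for unbounded length are the Laguerre–Pólya theorem on limits of real-rooted polynomials [8] and its extension by Motzkin and Schoenberg to products of linear factors in several variables [7]. Edrei's theorem [3] is a related result for two-sided sequences. Our passage from bounded energy to a product formula follows the Laguerre–Pólya argument.

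The main new step is to bound the energy. A kernel in $\mathcal A_\pi$ is real-rooted along four circles of the torus, where the classical theory obstructs *uniform* approximation. The SIR, however, does not see sets of measure zero. We show that this obstruction persists in $L^2$ for every $\theta<\pi$, and that it can be evaded at $\theta=\pi$.

Section 2 proves the energy bound. Section 3 describes the removable blurs, and Section 4 computes the optimal gain for weak blurs. Section 5 gives the construction at $\theta=\pi$. Section 6 treats larger factors and the relative Newton algorithm. Auxiliary lemmas are proved in Appendix A.

## 2 Interference of a cascade

### 2.1 Individual factors

Call $V\in\mathcal P_r$ *normalized* if $\|V\|_2=1$ and $V_0\ge0$. For such $V$,

$$\|V-1\|_2^2\le2d(V)^2,\qquad \big\|\log|V|-\operatorname{Re}(V-1)\big\|_2\le C_r\,d(V)^2.\tag{3}$$

The second bound follows from Taylor's formula for small $d(V)$, and from Lemma 1 otherwise.

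Let $V\in\mathcal A_\pi$. On each of the four circles $z_1=\pm1$, $z_2=\pm1$, it restricts to a real three-tap kernel in the remaining variable $\zeta$, with winding number zero. The polynomial $\zeta V$ therefore has exactly one zero in the unit disc, and that zero must be real. The restriction has the form

$$\beta(1-a\zeta)(1-b/\zeta),\qquad \beta>0,\quad a,b\in(-1,1).\tag{4}$$

Its mean is $\beta(1+ab)>0$. Averaging the means on $z_2=\pm1$ gives $V_0>0$. Hence $V$ can be normalized without changing its phase.

### 2.2 The energy bound

The next proposition shows that the interference produced by different factors cannot cancel beyond a constant factor.

**Proposition 1.** *Let $0<\theta<\pi$. There are $C>0$ and $0<\gamma<1$, depending only on $\theta$, such that every $\theta$-cascade $F$ satisfies:*

1. $C^{-1}\mathcal E(F)\le\|\Pi\log|F|\|_2\le\|\Pi\log|F|\|_4\le C\mathcal E(F)$.
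2. *$\mathcal E(F)\le C\|\log|cF|\|_{L^2(\Omega)}$ for every real $c\neq0$ and every set $\Omega$ of measure at least $1-\gamma$.*
3. $\operatorname{err}(F)\ge C^{-1}\min\{1,\mathcal E(F)\}$.

**Proof:** *Step 1: a compact family.* Discard constant factors and normalize the others. Each can then be written as

$$V=\sqrt{1-s^2}+sp,\qquad s=d(V),\quad p\in\mathcal P_1,\quad p_0=0,\quad\|p\|_2=1.$$

Let $\mathcal X$ be the closure of the set of pairs $x=(s,p)$ arising from $\mathcal A_\theta$. It is compact. Define

$$g_x=\frac{\log|V|-\operatorname{Re}(V-1)}{s^2}\quad(s>0),\qquad g_x=-\tfrac12\operatorname{Re}p^2\quad(s=0).$$

For $s\le1/10$ we have $|V-1|<1/2$, and $g_x(z)$ is jointly continuous in $(x,z)$. On all of $\mathcal X\times\mathbb T^2$ it is upper semicontinuous and bounded above. By Lemma 1, the map $x\mapsto g_x$ is continuous into $L^4$. Since

$$\Pi\log|F|=\sum_j s_j^2\,\Pi g_{x_j},$$

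the upper bound in part 1 follows.

Suppose that the lower bound fails. Take cascades with $\|\Pi\log|F|\|_2/\mathcal E(F)\to0$, and give each $x_j$ the mass $s_j^2/\mathcal E(F)$. A subsequence of these probability measures converges weakly to a probability measure $\mu$ on $\mathcal X$. Passing to the limit in each Fourier coefficient shows that

$$U(z)=\int g_x(z)\,d\mu(x)$$

satisfies $\Pi U=0$. Thus $U=q$ almost everywhere, for some $q\in\mathcal P_1$.

*Step 2: $U=q$ at every point.* Let $P_\rho$ denote Poisson smoothing in both variables. For $|u|\le1$ and $0<\rho<1$,

$$|1-\rho u|^2-\rho|1-u|^2=(1-\rho)(1-\rho|u|^2)\ge0.$$

The log-modulus of a nonzero complex three-tap kernel is a constant plus at most two terms $\log|1-a\zeta|$ with $|a|\le1$. Poisson smoothing turns such a term into $\log|1-\rho a\zeta|$. Applying the inequality in each variable gives, pointwise,

$$P_\rho\log|V|\ge\log|V|+2\log\rho.$$

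The contribution of $s\le1/10$ to $U$ is continuous. Integrating the last inequality over $s>1/10$ therefore gives $\liminf_{\rho\to1}P_\rho U(z)\ge U(z)$. By Fatou's lemma $U$ is upper semicontinuous, so also $\limsup_{\rho\to1}P_\rho U(z)\le U(z)$. Since $P_\rho U=P_\rho q\to q$, we obtain $U=q$ everywhere.

In particular, at each of the sixteen points of $\{\pm1,\pm i\}^2$, the function $x\mapsto g_x(z)$ is $\mu$-integrable and so finite almost everywhere.

*Step 3: the four circles.* The functional

$$Df=f(i)+f(-i)-f(1)-f(-1)$$

annihilates three-tap kernels. Apply it on any of the four circles.

If $s>0$, the restriction of $V$ is a limit of kernels (4). For $\mu$-almost every such $x$, finiteness at the sixteen points excludes $\beta=0$, $|a|=1$ and $|b|=1$. Then

$$Dg_x=s^{-2}\left(\log\frac{1+a^2}{1-a^2}+\log\frac{1+b^2}{1-b^2}\right).$$

If $s=0$ and $p$ restricts to $a\zeta+\beta+b/\zeta$, then $Dg_x=2(a^2+b^2)$.

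In both cases $Dg_x\ge0$, with equality only when $p$ is constant on the circle. But $\int Dg_x\,d\mu=Dq=0$. So for almost every $x$, the kernel $p$ is constant on the connected union of the four circles. It is then a constant plus a multiple of $(z_1-z_1^{-1})(z_2-z_2^{-1})$. The normalization forces

$$p=\pm2\sin\xi\sin\eta.$$

*Step 4: the phase margin.* For these $p$, the response $V$ is real. It is a limit of responses with phase in $(-\theta,\theta)$ and $\theta<\pi$, so $V\ge0$. That is, $4s^2\le1-s^2$. Applying $D$ in both variables gives

$$(D\otimes D)g_x=\frac2{s^2}\log\Big(1-\frac{4s^2}{1-s^2}\Big)<0\quad(s>0),\qquad (D\otimes D)g_x=-8\quad(s=0).$$

This contradicts $(D\otimes D)q=0$ and proves part 1.

*Step 5: parts 2 and 3.* Put $u=\log|cF|$. By part 1,

$$\|u\|_4\le\|(I-\Pi)u\|_\infty+\|\Pi u\|_4\le(3+C^2)\|u\|_2.$$

For small $\gamma$, Hölder's inequality gives $\|u\|_{L^2(\Omega^c)}\le\gamma^{1/4}\|u\|_4\le\frac12\|u\|_2$. Hence $\mathcal E(F)\le C\|u\|_2\le2C\|u\|_{L^2(\Omega)}$, which is part 2 after enlarging $C$.

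Finally, suppose that $t=\|cz^\Delta F-1\|_2\le\sqrt\gamma/2$. The set $\Omega=\{|cz^\Delta F-1|\le1/2\}$ has measure at least $1-\gamma$, and on it $|u|\le2|cz^\Delta F-1|$. Part 2 gives $\mathcal E(F)\le2Ct$, and part 3 follows. ∎

## 3 Reachable restoration kernels

Let $\Sigma$ be the cone of finite sums $\sum_i p_i^2$ with $p_i\in\mathcal P_1$. The squares are self-convolutions, not squared moduli.

**Proposition 2.** *Let $0<\theta<\pi$ and $W\in\ell^2$. Then $\mathrm{SIR}^*_\theta(W)=\infty$ if and only if $WH=1$ almost everywhere for some*

$$H=cz^\Delta e^{q-\sigma}\prod_{j\ge1}V_je^{1-V_j},\tag{5}$$

*where $c\in\mathbb R\setminus\{0\}$, $\Delta\in\mathbb Z^2$, $q\in\mathcal P_1$, $\sigma\in\Sigma$, $V_j\in\overline{\mathcal A_\theta}\setminus\{0\}$ and $\sum_j\|V_j-1\|_2^2<\infty$. Every such $H$ is holomorphic on $\mathbb C_*^2$.*

**Proof:** The product converges locally uniformly on $\mathbb C_*^2$, because $(1+t)e^{-t}=1+O(t^2)$. The uniform limits

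$$e^q=\lim_n(1+q/n)^n,\qquad e^{-p^2}=\lim_n\big[(1+p/\sqrt n)(1-p/\sqrt n)\big]^n\tag{6}$$

show that (5), up to scale and shift, is a uniform limit of $\theta$-cascades on the torus. This proves sufficiency.

Conversely, suppose that $c_nz^{\Delta_n}WF_n\to1$ in $L^2$ and, after passing to a subsequence, almost everywhere. Then $W\ne0$ almost everywhere. For large $n$, the function $|\log|c_nF_n||$ is therefore bounded by a fixed constant on a set of measure at least $1-\gamma$. By Proposition 1, the energies are bounded.

Normalize the factors and write them as $1+p_{n,j}$. Order them by decreasing $\|p_{n,j}\|_2$ and pad the list with ones. By (3), there is $B$ such that

$$\sum_j\|p_{n,j}\|_2^2\le B,\qquad\text{and hence}\qquad\|p_{n,j}\|_2\le\sqrt{B/j}.$$

Regard the kernels as vectors in $\mathbb R^9$. Along a subsequence, $p_{n,j}\to p_j$ for every $j$, and $\sum_jp_{n,j}p_{n,j}^T\to M$. The matrix $M-\sum_jp_jp_j^T$ is positive semidefinite. Consequently

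$$\sum_jp_{n,j}^2\to\sum_jp_j^2+2\sigma\qquad\text{for some }\sigma\in\Sigma.$$

We have $(1+t)e^{-t+t^2/2}=1+O(t^3)$ and $\sum j^{-3/2}<\infty$. Dominated convergence for products now gives, uniformly on the torus,

$$\prod_j(1+p_{n,j})e^{-p_{n,j}}\ \to\ \Phi=e^{-\sigma}\prod_j(1+p_j)e^{-p_j}.$$

Each $1+p_j$ has norm one, so $\Phi\neq0$ almost everywhere.

We may assume that $c_n$ has constant sign. With $q_n=\log|c_n|+\sum_jp_{n,j}$, the functions $z^{\Delta_n}e^{q_n}$ converge almost everywhere to $\pm1/(W\Phi)$. By Lemma 2, a subsequence of $(\Delta_n,q_n)$ converges. This gives (5). ∎

For rational blurs, approximate factorization thus reduces to exact factorization.

**Proposition 3.** *Let $0<\theta<\pi$, and let $W=A/B\in\ell^2$ with $A,B$ coprime Laurent polynomials. Then $\mathrm{SIR}^*_\theta(W)=\infty$ if and only if $A$ is a monomial and $B$ is, up to scale and shift, a finite product of kernels in $\overline{\mathcal A_\theta}$. In particular, $\mathrm{SIR}^*_\theta(W)<\infty$ for every FIR blur with at least two nonzero taps.*

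**Proof:** Sufficiency is clear. For necessity, take $H$ from (5). The identity $AH=B$ extends from the torus to $\mathbb C_*^2$, so every zero of $A$ there is a zero of $B$. By coprimality and the Nullstellensatz, $A$ is a monomial. Thus $H$ is a Laurent polynomial.

Every quotient $H/(V_1\cdots V_J)$ is rational and holomorphic on $\mathbb C_*^2$, so it is also a Laurent polynomial. Since $H$ has finitely many irreducible factors, all but finitely many $V_j$ are monomials. Dividing $H$ by the remaining $V_j$ leaves a Laurent polynomial without zeros, which is a monomial. ∎

## 4 Asymptotic restoration quality

For a 3×3 blur in $\mathcal A_\theta$, unlimited iteration gains only a bounded number of decibels. For weak blurs the gain can be computed exactly.

**Proposition 4.** *Fix $0<\theta<\pi$.*

1. *Every nonconstant $W\in\mathcal A_\theta$ satisfies*
$$C_\theta^{-1}d(W)^{-4}\le\mathrm{SIR}^1_\theta(W)\le\mathrm{SIR}^*_\theta(W)\le C_\theta\, d(W)^{-4}.$$

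2. *Let $W_\epsilon=1+\epsilon w$, where $w\in\mathcal P_1\setminus\{0\}$ and $w_0=0$. Put $m(w)=\inf_{\sigma\in\Sigma}\|\Pi(w^2+\sigma)\|_2^2$. Then*
$$\lim_{\epsilon\to0}\epsilon^4\,\mathrm{SIR}^1_\theta(W_\epsilon)=\frac1{\|\Pi w^2\|_2^2},\qquad \lim_{\epsilon\to0}\epsilon^4\,\mathrm{SIR}^*_\theta(W_\epsilon)=\frac4{m(w)}.$$

3. *The limiting gain $4\|\Pi w^2\|_2^2/m(w)$ lies in $[4,20]$. It equals $4$ for $w=z_1z_2$, and $20$ for the five-point blur $w=z_1+z_1^{-1}+z_2+z_2^{-1}$.*

**Proof:** *Part 1.* The response $WF$ is itself a $\theta$-cascade, of energy at least $d(W)^2$. Proposition 1 gives the upper bound. For the lower bound, write $W=W_0(1+p)$. If $d(W)$ is small, the factor $1-p$ leaves error at most $\|p^2\|_2=O(d(W)^2)$. Otherwise use $\mathrm{SIR}\ge1$.

*Part 2.* The single factor $V=1-\epsilon w+\epsilon^2(I-\Pi)w^2$ gives

$$W_\epsilon V=1-\epsilon^2\Pi w^2+O(\epsilon^3).$$

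For fixed $\sigma\in\Sigma$, the kernel

$$H=\exp\Big(-\epsilon w+\tfrac{\epsilon^2}2(I-\Pi)(w^2+\sigma)-\tfrac{\epsilon^2}2\sigma\Big)$$

is a uniform limit of $\theta$-cascades by (6), and

$$W_\epsilon H=1-\tfrac{\epsilon^2}2\Pi(w^2+\sigma)+O(\epsilon^3).$$

So both stated values are achievable.

For optimality, it suffices to consider cascades with $\|cz^\Delta W_\epsilon F-1\|_2=O(\epsilon^2)$. By Proposition 1, their energy is $O(\epsilon^2)$. Absorb the central taps into $c$ and write the factors of $F$ as $1+p_j$, where $p_j$ has central tap zero. Then $\sum\|p_j\|_2^2=O(\epsilon^2)$, so $\sum\|p_j\|_\infty^3=O(\epsilon^3)$. Uniformly on the torus,

$$cz^\Delta W_\epsilon F=\pm z^\Delta\exp\Big(q-\tfrac{\epsilon^2}2(w^2+\sigma)+O(\epsilon^3)\Big),\tag{7}$$

where $q=\log|c|+\epsilon w+\sum p_j$, and $\sigma=\epsilon^{-2}\sum p_j^2\in\Sigma$ is bounded. It follows that $\|{\pm z^\Delta e^q}-1\|_2=O(\epsilon^2)$.

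By Lemma 2, every sequence $\epsilon\to0$ has a subsequence along which the sign, $\Delta$ and $q$ converge. The limit satisfies $\pm z^\Delta e^q=1$. Winding numbers force $\Delta=0$. Then $q$ is a real constant, so $q=0$ and the sign is positive. Hence for small $\epsilon$ the shift is zero, the sign is positive and $q=o(1)$. The bound $\|e^q-1\|_2=O(\epsilon^2)$ now gives $q=O(\epsilon^2)$.

Expanding (7) and applying $\Pi$ yields

$$\|cW_\epsilon F-1\|_2\ge\tfrac{\epsilon^2}2\|\Pi(w^2+\sigma)\|_2-O(\epsilon^3).$$

This proves the second limit. If there is only one factor, $q=O(\epsilon^2)$ forces $p_1=-\epsilon w+O(\epsilon^2)$. Then $\sigma=w^2+O(\epsilon)$, which proves the first.

*Part 3.* Taking $\sigma=0$ gives $m(w)\le\|\Pi w^2\|_2^2$.

The taps of $\Pi(w^2+\sigma)$ lie on the boundary of the 5×5 square. Read each side as a quartic $f=\sum_{k=0}^4 f_kx^k$. Each corner belongs to two sides, so the squared norm is the sum over the four sides of

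$$[f]^2=\tfrac12f_0^2+f_1^2+f_2^2+f_3^2+\tfrac12f_4^2.$$

For $p\in\mathcal P_1$, a side of $p^2$ is the square of the corresponding side of $p$. So if the quadratic $h$ is a side of $w$, the corresponding side $f$ of $w^2+\sigma$ satisfies $f\ge h^2$ on $\mathbb R$. Lemma 3 gives $[h^2]^2\le5[f]^2$. Summing over the sides gives $m(w)\ge\frac15\|\Pi w^2\|_2^2>0$.

For $w=z_1z_2$, the corner tap of $w^2+\sigma$ is at least $1$, so $m(w)=\|\Pi w^2\|_2^2=1$.

For the five-point blur, $\Pi w^2$ equals $1$ at the four midpoints of the sides and vanishes elsewhere. Take

$$\sigma=\tfrac25(z_1-z_1^{-1})^2(z_2-z_2^{-1})^2.$$

Then $\Pi(w^2+\sigma)$ equals $1/5$ at the midpoints and $2/5$ at the corners. Its squared norm is $4/5$, which meets the lower bound. ∎

For the five-point blur, one factor therefore gives $\mathrm{SIR}\sim\frac14\epsilon^{-4}$, and the supremum over all $\theta$-cascades is asymptotic to $5\epsilon^{-4}$. Neither constant depends on the margin.

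## 5 Cascades without a phase margin

The margin entered Proposition 1 only in Step 4, where it excluded sign-changing kernels of the form $\sin\xi\sin\eta-t$. These kernels are limits of elements of $\mathcal A_\pi$, up to sign, and they can be used to remove the ceiling.

**Proposition 5.** *Let $W=W_1(\xi)W_2(\eta)$, where $W_1,W_2$ are continuous, even and strictly positive. Then $\mathrm{SIR}^*_\pi(W)=\infty$.*

For example, the blur $(1+2\epsilon\cos\xi)(1+2\epsilon\cos\eta)$ with $0<\epsilon<1/2$ has a finite ceiling for every $\theta<\pi$, and none at $\theta=\pi$.

**Proof:** We construct two cascades, each of which cancels the distortion introduced by the other.

Let $\mathcal C$ be the uniform closure of the $\pi$-cascades. It is closed under products. Put $y=\sin\xi\sin\eta$. For $a>0$ and real $t\ne0$, the following are real 3×3 kernels in $\mathcal A_\pi$:

$$1-\frac{y\pm ia\sin\xi}{t},\qquad a\pm i\sin\eta\,(\cos\xi-t),\qquad a\pm i\sin\xi.$$

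The first equals $1$ wherever it is real, and the others have positive real part. Multiply conjugate pairs and take limits. For every real polynomial $Q$ of degree $m$ with only real zeros, we obtain

$$|Q(y+ia\sin\xi)|^2\in\mathcal C,\qquad y^{2m}\,|Q(\cos\xi+ia/\sin\eta)|^2\in\mathcal C.\tag{8}$$

Given a polynomial $f>0$ on $[-1,1]$, Lemma 4 supplies such polynomials $Q_m$ with

$$|Q_m(x+it/m)|^2=f(x)\Big[\cosh\frac{2t}{\sqrt{1-x^2}}+\omega_m(x)\Big]+o(1),\qquad|\omega_m|\le1,\tag{9}$$

uniformly on compact subsets of $(-1,1)\times\mathbb R$.

Let $T=1/W_1$. Fix a small $\tau>0$, and choose $A>0$ with $\cosh(2A\tau)\ge1/\tau$. The constants in $O(\tau)$ below are absolute.

*The first cascade.* Choose a positive polynomial $f$ with

$$f(\cos\xi)=(1+O(\tau))\,\frac{T(\xi)}{\cosh(2A\sin\xi)}.$$

Use the second family in (8), and apply (9) with $x=\cos\xi$ and $t=A/\sin\eta$. On $|y|\ge\tau$ these parameters lie in a compact set, and the hyperbolic cosine in (9) equals $\cosh(2A/y)\ge1/\tau$. For large $m$ we get a nonnegative $F_1\in\mathcal C$ such that, on $|y|\ge\tau$,

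$$F_1=(1+O(\tau))\frac{T(\xi)R(y)}{\cosh(2A\sin\xi)},\qquad R(y)=y^{2m}\cosh(2A/y).$$

Fix this $m$, and let $M=\max_{\mathbb T^2}F_1$.

*The second cascade.* Choose a continuous function $k>0$ on $[-1,1]$ with

$$k=\frac1R\ \text{ for }|y|\ge2\tau,\qquad k\le\frac1R\ \text{ for }|y|\ge\tau,\qquad k\le\frac1{M\cosh2A}\ \text{ for }|y|\le\tau.$$

Take $N>1$ so large that $\cosh(2t/\sqrt{1-x^2})=(1+O(\tau))\cosh2t$ for $|x|\le1/N$ and $|t|\le A$. Choose a new polynomial $f>0$ on $[-1,1]$ with $f(y/N)=(1+O(\tau))k(y)$ for $|y|\le1$.

Apply (9) with $x=y/N$, $t=A\sin\xi$ and a large degree. Dilation preserves real zeros, so the first family in (8) gives $F_2\in\mathcal C$ with

$$0\le F_2\le3k(y)\cosh(2A\sin\xi)\quad\text{everywhere},$$

$$F_2=(1+O(\tau))\,k(y)\cosh(2A\sin\xi)\quad\text{for }|y|\ge\tau.$$

*The product.* We have $F_1F_2=(1+O(\tau))T$ on $|y|\ge2\tau$, and $0\le F_1F_2\le\max\{3,4\|T\|_\infty\}$ everywhere. As $\tau\to0$, these products converge boundedly and almost everywhere to $1/W_1$. Exchange $\xi$ and $\eta$ to approximate $1/W_2$ in the same way, and multiply. Dominated convergence gives elements $F\in\mathcal C$ with $\|WF-1\|_2\to0$. ∎

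## 6 Larger factors and the relative Newton algorithm

### 6.1 Restoration quality and energy

Larger factors escape Proposition 3. Let $W=1+w$ with $w\in\mathcal P_1$ and $\|w\|_\infty<1$. Factoring over the roots of unity gives

$$W\prod_{j=1}^K\Big(1+2w\cos\frac{2\pi j}{2K+1}+w^2\Big)=1+w^{2K+1}.\tag{10}$$

These 5×5 factors have phase at most $2\arcsin\|w\|_\infty<\pi$ in modulus. Their energy is at most $K$, and $\log\mathrm{SIR}$ grows linearly in $K$. This order of growth is optimal.

**Proposition 6.** *Let $W$ be an FIR blur with at least two nonzero taps. Every cascade $F$ with factors in $\mathcal P_r$, stable or not, satisfies*

$$\log\mathrm{SIR}(WF)\le C_{W,r}\,(1+\mathcal E(F)).$$

**Proof:** Constants below depend only on $W$ and $r$. Put $\mathcal E=\mathcal E(F)$ and $t=\|cz^\Delta WF-1\|_2$. We may assume that $t$ is below a small constant. Normalize the factors and write

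$$|c|F=e^q\Phi,\qquad q\in\mathcal P_r,\qquad\Phi=\prod_jV_je^{1-V_j}.$$

By (3), $\|\log|\Phi|\|_2\le C\mathcal E$. The inequality $|(1+u)e^{-u}|\le e^{|u|^2/2}$ also gives $|\Phi|\le e^{O(\mathcal E)}$ on each fixed compact subset of $\mathbb C_*^2$.

Since $t$ is small, $|\log|cF||\le C$ outside a set of measure $\frac12(2r+1)^{-2}$. Every $p\in\mathcal P_r$ satisfies $\|p\|_\infty\le(2r+1)\|p\|_2$, so that set carries at most half of $\|p\|_2^2$. Taking $p=\operatorname{Re}q$ gives

$$\|\operatorname{Re}q\|_2\le C(1+\mathcal E).$$

As $W$ is not a monomial, it has a zero $z^*\in\mathbb C_*^2$. Consider the Laurent polynomial

$$\Psi(z)=c^2W(z)W(z^{-1})F(z)F(z^{-1})-1.$$

On the torus it equals $|cWF|^2-1$, so its coefficients satisfy $|\Psi_n|\le\|\Psi\|_1\le3t$.

Let $R=2\max_{i,\pm}|z_i^*|^{\pm1}$. The polynomial $q(z)+q(z^{-1})$ equals $2\operatorname{Re}q$ on the torus, so its coefficients are $O(1+\mathcal E)$. Hence $|\Psi|\le e^{C(1+\mathcal E)}$ on $R^{-2}\le|z_1|,|z_2|\le R^2$. Cauchy's estimates give

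$$|\Psi_n|\le e^{C(1+\mathcal E)}R^{-2|n_1|-2|n_2|}.$$

Taking the geometric mean of the two coefficient bounds,

$$1=|\Psi(z^*)|\le\sqrt{3t}\,e^{C(1+\mathcal E)}\sum_{n\in\mathbb Z^2}2^{-|n_1|-|n_2|}=9\sqrt{3t}\,e^{C(1+\mathcal E)}.$$

This is the required lower bound on $t$. ∎

### 6.2 Descent methods

Let $S$ be i.i.d. with mean zero and finite nonzero variance. With unlimited noiseless data, the quasi maximum likelihood objective of [2] is

$$L(H)=-\int_{\mathbb T^2}\log|H|+\mathbb E\,\varphi_\lambda\big((H*W*S)_0\big),\qquad \varphi_\lambda(t)=|t|-\lambda\log(1+|t|/\lambda).$$

**Proposition 7.** *Let $W$ be an FIR blur with at least two nonzero taps, and fix $r$ and $\lambda,\kappa>0$. Let $H^{(0)}=1$ and $H^{(k)}=V_kH^{(k-1)}$, where $V_k\in\mathcal P_r$ and*

$$L(H^{(k-1)})-L(H^{(k)})\ge\kappa\|V_k-1\|_2^2.\tag{11}$$

*Then $\sup_k\mathrm{SIR}(WH^{(k)})<\infty$. Condition (11) holds for the fast relative Newton method with the diagonal rule [2, (38)], one backtracking step per iteration, and no cropping.*

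**Proof:** Put $G=WH$. The Marcinkiewicz–Zygmund inequality [6] states that $\mathbb E|\sum X_n|\ge c\,\mathbb E(\sum X_n^2)^{1/2}$ for independent centered variables, with an absolute $c>0$. Together with Jensen's inequality, it gives $\mathbb E|(G*S)_0|\ge c\,\mathbb E|S_0|\,\|G\|_2$.

We also have $\int\log|G|\le\log\|G\|_2$ and $\varphi_\lambda(t)\ge|t|/2-C_\lambda$. Therefore

$$L(H)\ge c'\|G\|_2-\log\|G\|_2-C$$

with $c'>0$, and $L$ is bounded below. Summing (11) and using (2) gives $\mathcal E(H^{(k)})\le(L(1)-\inf L)/\kappa$. Proposition 6 now bounds the SIR.

The diagonal rule forms its direction $v$ by dividing each entry of $-\nabla L$ by a number that is at least $10^{-8}$ times the largest diagonal Hessian entry. The central entry is $1+\mathbb E\varphi_\lambda''(Y_0)Y_0^2\ge1$, where $Y$ is the current source estimate. Thus $-\nabla L^Tv\ge10^{-8}\|v\|_2^2$. Backtracking with Armijo parameter $\beta$ accepts a step $\alpha\le1$ only if $L$ decreases by at least

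$$-\beta\alpha\nabla L^Tv\ge10^{-8}\beta\|\alpha v\|_2^2.$$

This is (11). ∎

## 7 Conclusion

With any positive phase margin, 3×3 cascades can remove only blurs whose inverse has the product form (5). On weak 3×3 blurs, their limiting advantage over one factor is at most 13.01 dB, however the factors are chosen. The ceiling can disappear if the margin is dropped or the factors are enlarged. On a nontrivial FIR blur, however, unbounded accuracy always requires unbounded energy, which a method satisfying (11) cannot supply.

The weak-blur constants are exact. The constant in Proposition 1 comes from compactness, and the bound in Proposition 7 may be very large. The results therefore give no numerical ceiling for a particular strong blur, and they are compatible with the moderate accuracies reported in [2].

## A Proofs and derivations

### A.1 Logarithms of kernels

**Lemma 1.** *For $1\le p<\infty$, the map $V\mapsto\log|V|$ is continuous from $\mathcal P_r\setminus\{0\}$ to $L^p(\mathbb T^2)$.*

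**Proof:** Let $f\ne0$ be a univariate polynomial of degree at most $2r$. Its Mahler measure $M(f)=\exp\int\log|f|$ is within factors depending only on $r$ of its largest coefficient modulus [5]. On the circle, $\log|f|-\log M(f)$ is a sum of at most $2r$ functions $\log|1-a\zeta|$ with $|a|\le1$. These are uniformly bounded in every $L^p$.

For $\|V\|_2=1$, apply this in $z_1$. The largest coefficient modulus lies between $|v(z_2)|$ and a constant, where $v$ is the coefficient polynomial containing the largest tap of $V$. Applying the same fact to $v$ bounds $\|\log|V|\|_p$ uniformly. If $V_n\to V\neq0$, the logarithms converge almost everywhere and are bounded in $L^{2p}$. They therefore converge in $L^p$. ∎

**Lemma 2.** *Let $q_n\in\mathcal P_1$ and $\Delta_n\in\mathbb Z^2$. If $z^{\Delta_n}e^{q_n}$ has a finite nonzero limit almost everywhere, then $(\Delta_n,q_n)$ is bounded.*

**Proof:** The functions $\operatorname{Re}q_n$ converge almost everywhere and lie in a finite-dimensional space, so they are bounded.

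The phases $\phi_n=\Delta_n\cdot(\xi,\eta)+\operatorname{Im}q_n$ lie in a finite-dimensional space of odd smooth functions on $[-\pi,\pi]^2$. Suppose that $\|\phi_n\|_2\to\infty$ along a subsequence. Along a further subsequence, $\phi_n/\|\phi_n\|_2$ converges with all derivatives to a nonconstant function. On some small square, one partial derivative of this limit is bounded away from zero. Integration by parts shows that $e^{i\phi_n}\to0$ weakly on that square. But $e^{i\phi_n}$ converges almost everywhere to a function of modulus one, a contradiction. ∎

### A.2 An inequality for quartics

**Lemma 3.** *If $h$ and $f$ are real polynomials of degrees at most two and four, and $f\ge h^2$ on $\mathbb R$, then $[h^2]^2\le5[f]^2$.*

**Proof:** Write $h=a+bx+cx^2$, $s=a+c$ and $t=a-c$. Expansion gives

$$\tfrac{16}5[h^2]^2=s^4+s^2\big(\tfrac{48}5b^2-\tfrac25t^2\big)+Q,\qquad Q=t^4+\tfrac{16}5t^2b^2+\tfrac{16}5b^4.\tag{12}$$

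Homogenize $f$ and $h$, and evaluate them at $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$. Put $u=\cos2\phi$, $v=\sin2\phi$ and $\rho=tu+bv$. The two values of $h$ are $(s\pm\rho)/2$. Those of $f$ are $f^+\pm f^-$, where

$$f^+=\frac{f_0+f_4}2\Big(u^2+\frac{v^2}2\Big)+\frac{f_1-f_3}4uv+\frac{f_2}4v^2,\qquad f^-=\frac{f_0-f_4}2u+\frac{f_1+f_3}4v.$$

The norm splits correspondingly:

$$[f]^2=\Big(\frac{(f_0+f_4)^2}4+\frac{(f_1-f_3)^2}2+f_2^2\Big)+\Big(\frac{(f_0-f_4)^2}4+\frac{(f_1+f_3)^2}2\Big).$$

By Cauchy–Schwarz, $(f^+)^2$ is at most the first bracket times

$$N=u^4+\tfrac98u^2v^2+\tfrac5{16}v^4\in(0,1].$$

Similarly, $(f^-)^2$ is at most the second bracket times $u^2+v^2/8=N-\frac3{16}v^4\le N$. Using $f\ge h^2$ at both points,

$$16N[f]^2\ge16\big((f^+)^2+(f^-)^2\big)\ge s^4+6s^2\rho^2+\rho^4.\tag{13}$$

Choose $(u,v)$ proportional to $(t,2b)$, or arbitrarily if $t=b=0$. Then $NQ\le\rho^4$, because

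$$(t^2+2b^2)^4-\big(t^4+\tfrac92t^2b^2+5b^4\big)Q=\tfrac3{10}t^6b^2+\tfrac75t^4b^4+\tfrac85t^2b^6\ge0.$$

Since $Q\ge\frac{16}5b^4$ and $N\le1$, it follows that $\frac{48}5Nb^2\le\frac{12}{\sqrt5}\rho^2\le6\rho^2$. So $N$ times (12) is at most the right side of (13). This gives $\frac{16}5N[h^2]^2\le16N[f]^2$. ∎

### A.3 Real-rooted polynomials with a prescribed envelope

**Lemma 4.** *For every real polynomial $f>0$ on $[-1,1]$ and all large $m$, there are real polynomials $Q_m$ of degree $m$, with only real zeros, that satisfy (9).*

**Proof:** We use the Bernstein–Szegő polynomials [9, §2.6]. By the Fejér–Riesz theorem, $f(\cos\phi)=2|h(e^{i\phi})|^2$ for a real polynomial $h$ with $h(0)>0$ and no zeros in the closed unit disc. For $m>\deg h$, define a polynomial of degree $m$ by

$$Q_m\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\zeta^mh(\zeta^{-1})+\zeta^{-m}h(\zeta).$$

Then $Q_m(\cos\phi)=2|h(e^{i\phi})|\cos\psi$, where $\psi=m\phi-\arg h(e^{i\phi})$. As $\phi$ runs from $0$ to $\pi$, the phase $\psi$ runs continuously from $0$ to $m\pi$. So all $m$ zeros are real.

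For $x=\cos\phi$, the point $x+it/m$ corresponds to $\zeta=\exp\big(i\phi+t/(m\sin\phi)+O(m^{-2})\big)$, uniformly on the stated compact sets. Therefore

$$Q_m(x+it/m)=|h(e^{i\phi})|\big(e^{i\psi+t/\sin\phi}+e^{-i\psi-t/\sin\phi}\big)+O(1/m).$$

Taking the squared modulus gives (9), with $\omega_m=\cos2\psi$. ∎
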